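\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\SX}{\mathcal S_X}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\vol}{\operatorname{Vol}}
\newcommand{\Fl}{\operatorname{Fl}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\vmin}{V_{\min}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Sharp bounds on the volumes \\ of logistic regression models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Fisher information volume of a logistic regression model with $n$ observations and $q$ covariates is shown to be at least $\pi^q/q!$ times the number of complete flags spanned by the rows of its design matrix. This strengthens Dowty's lower bound $\pi^q$. For generic designs, it places the volume within a factor $n-q+1$ of his upper bound $\binom nq\pi^q$. The new generic bound is shown to be optimal up to an absolute constant when $q\ge3$ and $n\ge q^4$, and up to a factor $2.19$ when $q$ and $n/q^4$ are large. The upper bound is shown to be the supremum for all $n$ and $q$. Finally, a threshold is found: all generic designs have volume $(1-o(1))\binom nq\pi^q$ if and only if $n-q=o(\sqrt q/\log q)$.
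\end{abstract}

\section{Overview and context of results}

Let $X$ be a real $n\times q$ matrix of rank $q$, with rows $x_1,\dots,x_n$. In the logistic regression model $\SX$, the data are $n$ independent binary variables with log-odds $x_i\beta$, where $\beta\in\R^q$. The volume of this model in the Fisher information metric is
\begin{equation}\label{E:vol}
\vol(\SX)=\int_{\R^q}\sqrt{D(\beta)}\,d\beta,\qquad D(\beta)=\det\sum_{i=1}^n w(x_i\beta)\,x_i^Tx_i,
\end{equation}
where $w(s)=1/(4\cosh^2(s/2))$. It is the normalising constant of the Jeffreys prior \cite{CIK}, and it measures model complexity in Rissanen's form of the minimum description length principle \cite{Rissanen}.

The main theorem of Dowty \cite[Theorem 1]{Dowty} is that $\pi^q\le\vol(\SX)\le\binom nq\pi^q$. He refined this in \cite[Theorem 13]{Dowty} to
\begin{equation}\label{E:dowty}
\binom nq^{-1/2}N_1\pi^q\le\vol(\SX)\le N_1\pi^q,
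\end{equation}
where $N_1$ is the number of non-zero $q\times q$ minors of $X$. The matrix $X$ is \emph{generic} if $N_1=\binom nq$, as happens almost surely for continuous covariates. Even then, the two sides of (\ref{E:dowty}) differ by a factor $\binom nq^{1/2}$. We will reduce this factor to $n-q+1$ and show that, for large $n$, it cannot be reduced by more than a further constant.

A \emph{flag} of $X$ is a chain of subspaces $F_0\subset F_1\subset\dots\subset F_q$ in which $F_k$ has dimension $k$ and is spanned by rows of $X$. Let $\Fl(X)$ be the number of flags.

\begin{theorem}\label{T:flags}
Every $X$ of rank $q$ satisfies
$$\vol(\SX)\ge\frac{\Fl(X)}{q!}\,\pi^q.$$
In particular, every generic $X$ satisfies
$$\vol(\SX)\ge\Lambda(n,q):=\frac1{n-q+1}\binom nq\pi^q.$$
\end{theorem}

The orderings of any $q$ independent rows give $q!$ flags, so this contains the bound $\pi^q$. For generic $X$ and $q\ge3$, it also contains the lower bound in (\ref{E:dowty}), and it raises the order of that bound in $n$ from $n^{q/2}$ to $n^{q-1}$ (Section \ref{S:compl}). For $q\le2$, the generic bound in (\ref{E:dowty}) remains at least as good.

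To discuss optimality, let $\vmin(n,q)$ be the infimum of $\vol(\SX)$ over generic $n\times q$ matrices. The corresponding supremum is exactly $\binom nq\pi^q$ (Lemma \ref{L:sup}).

\begin{theorem}\label{T:sharp}
There is an absolute constant $C$ such that, for all $q\ge3$ and $n\ge q^4$,
$$\Lambda(n,q)\le\vmin(n,q)\le C\Lambda(n,q).$$
Moreover, if $q\to\infty$ and $n/q^4\to\infty$ then
$$\limsup\frac{\vmin(n,q)}{\Lambda(n,q)}\le\kappa:=\frac{\Gamma(1/4)^4}{8\pi^2}=2.188\ldots$$
\end{theorem}

When $n$ is close to $q$, a stronger lower bound holds, and the volume hardly depends on the generic design at all.

\begin{theorem}\label{T:threshold}
There is an absolute constant $c>0$ such that, for all $n\ge q\ge3$,
$$1-7t\le\frac{\vmin(n,q)}{\binom nq\pi^q}\le\frac1{1+ct},\qquad\text{where }t=\frac{(n-q)\log q}{\sqrt q}.$$
\end{theorem}

So the largest relative amount by which a generic volume can fall short of Dowty's upper bound has order $\min(t,1)$, uniformly in $n$ and $q$. Theorems \ref{T:flags} and \ref{T:threshold} also give
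\begin{equation}\label{E:alln}
\Lambda(n,q)\le\vmin(n,q)\le C\frac{\sqrt q}{\log q}\,\Lambda(n,q)\qquad\text{for all }n\ge q\ge3,
\end{equation}
because $(n-q+1)/(1+ct)\le\max\{1,\sqrt q/(c\log q)\}$.

The closest later work on the volume that we know of is by Bulso, Marsili and Roudi \cite{BMR}, who proved an upper bound for binary covariates which accounts for repeated rows. More is known about a related quantity, the Shtarkov sum (the sum of the maximised likelihood over all data vectors). Chardon, Pathak and Zhivotovskiy \cite{CPZ} bound it by $\sum_{j\le q}\binom nj$ for every design and study the sharpness of this bound. Drmota, Jacquet, Wu and Szpankowski \cite{DJWS,DJS} describe its growth with the radius of the parameter set, including a transition at radius about $n$. For generic designs, Cover's count of separable data vectors \cite{Cover} makes this sum at least of order $n^{q-1}$, so the exponent in Theorem \ref{T:flags} is a natural one. These results do not give the least volume, however, and our bounds follow its dependence on $q$ as well as $n$. Flag counts are also known to govern volume growth in the Hilbert and Funk geometries of polytopes \cite{VW,FVW}. Our division of the parameter space by flags is analogous to the one used there, though the metric and the proof are different.

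Section \ref{S:bases} expresses the volume as a sum of expectations, and Section \ref{S:flags} proves Theorem \ref{T:flags}. The two halves of Theorem \ref{T:threshold} are proved in Sections \ref{S:small} and \ref{S:gauss}. In Section \ref{S:construct} we build designs from tight clusters of rows and deduce Theorem \ref{T:sharp}. Section \ref{S:compl} draws consequences for model selection, and Section \ref{S:conc} records what remains open.

\section{The volume as a sum over bases}\label{S:bases}

This section collects the formulas used later and shows that the upper bound in (\ref{E:dowty}) is sharp. Throughout, $|\cdot|$ is the Euclidean norm, and $c,C$ are positive absolute constants whose values may change.

The function $w$ is even, decreases on $[0,\infty)$ and satisfies
\begin{equation}\label{E:w}
\tfrac14e^{-|s|}\le w(s)\le e^{-|s|}.
\end{equation}
The function $p=\sqrt w/\pi$ is the hyperbolic secant probability density. It is bounded by $1/(2\pi)$, its characteristic function is $1/\cosh(\pi s)$, and a variable $\lambda_1$ with this density satisfies
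\begin{equation}\label{E:tail}
e^{-s/2}\le\Prob(|\lambda_1|>s)=\tfrac4\pi\arctan e^{-s/2}\le2e^{-s/2}\qquad(s\ge0).
\end{equation}

For a $q$-element set $I\subseteq\{1,\dots,n\}$, let $X_I$ consist of the rows indexed by $I$, and call $I$ a \emph{basis} if $\det X_I\ne0$. Put
$$d_I(\beta)=|\det X_I|\prod_{i\in I}\sqrt{w(x_i\beta)}.$$
The Cauchy--Binet formula and the substitution $\lambda=X_I\beta$ give the two facts which underlie the bounds of \cite{Dowty}:
\begin{equation}\label{E:CB}
D=\sum_Id_I^2,\qquad\int_{\R^q}d_I\,d\beta=\pi^q\quad\text{for every basis }I.
\end{equation}

Given a basis $I$, let $\lambda=(\lambda_i)_{i\in I}$ be a column of independent variables with density $p$. For each $j\notin I$, define
$$a_j=x_jX_I^{-1},\qquad\lambda_j=a_j\lambda,\qquad v_j=\Big(a_{ji}\sqrt{w(\lambda_j)/w(\lambda_i)}\Big)_{i\in I},$$
so that $a_j$ and $v_j$ are rows. Then set
$$\Phi_I=\det\Big(\Id+\sum_{j\notin I}v_j^Tv_j\Big)^{-1/2}\in(0,1].$$

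\begin{lemma}\label{L:formula}
$\vol(\SX)=\pi^q\sum_I\E\Phi_I$, where the sum is over all bases.
\end{lemma}

\begin{proof}
By (\ref{E:CB}), $\sqrt D=\sum_Id_I\cdot(d_I/\sqrt D)$, and $d_I/\pi^q$ is the density of $\beta=X_I^{-1}\lambda$. At this $\beta$ we have $x_j\beta=\lambda_j$ for all $j$. Writing $W$ for the diagonal matrix with entries $w(\lambda_i)$, $i\in I$, we get
$$\sum_{j=1}^nw(\lambda_j)x_j^Tx_j=X_I^TW^{1/2}\Big(\Id+\sum_{j\notin I}v_j^Tv_j\Big)W^{1/2}X_I.$$
Taking determinants shows that $d_I/\sqrt D=\Phi_I$.
\end{proof}

We will use this formula together with the inequality
\begin{equation}\label{E:subadd}
\det(\Id+A+B)\le\det(\Id+A)\det(\Id+B)
\end{equation}
for positive semidefinite $A$ and $B$. It holds because the left-hand side equals $\det(\Id+A)\det(\Id+B^{1/2}(\Id+A)^{-1}B^{1/2})$.

Dowty noted that geometrically decreasing rows approach his upper bound when $q=1$. The same scaling works for every design.

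\begin{lemma}\label{L:sup}
If $X(s)$ has rows $s^ix_i$ then $\vol(\mathcal S_{X(s)})\to N_1\pi^q$ as $s\downarrow0$.
\end{lemma}

\begin{proof}
The scaling preserves the bases and replaces $a_{ji}$ by $s^{j-i}a_{ji}$. Fix a basis $I$, an index $j\notin I$ with $a_j\ne0$, and a vector $\lambda$ with no zero entries. Let $i$ be the largest index with $a_{ji}\ne0$. If $i<j$ then the new $a_j$ tends to $0$, and so does $v_j$. If $i>j$ then the new $|a_j|$ and $|\lambda_j|$ both have order $s^{j-i}\to\infty$, so $v_j\to0$ by (\ref{E:w}). Hence $\Phi_I\to1$ almost surely, and bounded convergence applies in Lemma \ref{L:formula}.
\end{proof}

\section{A lower bound on $\vol(\SX)$ from flags}\label{S:flags}

Here we attach to each flag its own region of the parameter space, and show that each region has volume at least $\pi^q/q!$. We use the Euclidean co-ordinates of \cite{Dowty},
$$\phi_i(\beta)=\arcsin\tanh(x_i\beta/2),\qquad\text{for which}\quad\nabla\phi_i=\sqrt{w(x_i\beta)}\,x_i.$$

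For a flag $\cF=(F_0,\dots,F_q)$ and $1\le k\le q$, the set $E_k=\{i: x_i\in F_k\setminus F_{k-1}\}$ is non-empty. Define a Lipschitz map $\psi:\R^q\to\R^q$ by
$$\psi_k(\beta)=\min_{i\in E_k}|\phi_i(\beta)|.$$
Let $\Delta=\{\tau\in\R^q:0<\tau_1<\dots<\tau_q<\pi/2\}$, and let $U_\cF$ be the open set $\psi^{-1}(\Delta)$.

\begin{lemma}\label{L:disjoint}
The sets $U_\cF$ for different flags are disjoint.
\end{lemma}

\begin{proof}
Let $\beta\in U_\cF$ and $\tau=\psi(\beta)$, and put $\tau_0=0$ and $\tau_{q+1}=\infty$. Suppose $\tau_k\le s<\tau_{k+1}$. Every row outside $F_k$ has $|\phi_i(\beta)|\ge\tau_{k+1}>s$. On the other hand, rows which attain the minima $\psi_1,\dots,\psi_k$ span $F_k$ and have $|\phi_i(\beta)|\le s$. Therefore
$$\operatorname{span}\{x_i:|\phi_i(\beta)|\le s\}=F_k.$$
By letting $s$ vary, we recover $\cF$ from $\beta$.
\end{proof}

\begin{lemma}\label{L:cover}
Every $\tau\in\Delta$ has at least $2^q$ preimages under $\psi$.
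\end{lemma}

\begin{proof}
Choose rows $f_1,\dots,f_q$ with $F_k=\operatorname{span}(f_1,\dots,f_k)$, and use the co-ordinates $z_k=f_k\beta$. If $i\in E_k$ then $x_i\beta$ depends only on $z_1,\dots,z_k$, and the coefficient of $z_k$ is non-zero. So once $z_1,\dots,z_{k-1}$ are fixed, $\psi_k$ is a continuous function of $z_k$ which vanishes somewhere and tends to $\pi/2$ as $z_k\to\pm\infty$. It therefore takes the value $\tau_k$ at least twice. Choosing $z_1,\dots,z_q$ in turn gives $2^q$ preimages.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:flags}]
A Lipschitz map $\psi:\R^q\to\R^q$ is differentiable almost everywhere, and the area formula \cite[\S3.3]{EG} states that
$$\int_U|\det\psi'|\,d\beta=\int_{\R^q}\#\big(U\cap\psi^{-1}(\tau)\big)\,d\tau$$
for measurable $U$. Let $\psi$ be differentiable at $\beta\in U_\cF$, and let $i_k\in E_k$ attain the minimum $\psi_k(\beta)$. The function $|\phi_{i_k}|-\psi_k$ is non-negative and vanishes at $\beta$. It is differentiable there, since $\phi_{i_k}(\beta)\ne0$. Hence $\nabla\psi_k=\pm\nabla\phi_{i_k}$ at $\beta$, so $|\det\psi'|=d_I\le\sqrt D$ for $I=\{i_1,\dots,i_q\}$. By Lemma \ref{L:cover},
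$$\int_{U_\cF}\sqrt D\,d\beta\ge2^q\int_\Delta d\tau=2^q\,\frac{(\pi/2)^q}{q!}=\frac{\pi^q}{q!}.$$
Lemma \ref{L:disjoint} allows us to add these bounds over all flags.

If $X$ is generic and $k<q$ then $F_k$ contains exactly $k$ rows. Flags therefore correspond to ordered lists of $q-1$ distinct rows, so $\Fl(X)=n!/(n-q+1)!$. This gives the second claim.
\end{proof}

The theorem is also useful for designs which are far from generic. Consider the Bradley--Terry model for $k$ items with each pair compared once, so that $q=k-1$. Its flags correspond to maximal chains of partitions of the items, of which there are $\prod_{j=2}^k\binom j2$. Its bases are the $k^{k-2}$ spanning trees. Thus
$$k!\,(\pi/2)^{k-1}\le\vol(\SX)\le k^{k-2}\pi^{k-1},$$
and $\log\vol(\SX)=k\log k+O(k)$. The lower bound in (\ref{E:dowty}) gives only $\frac12k\log k+O(k)$.

\section{$\vol(\SX)$ is almost maximal when $n-q$ is small}\label{S:small}

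We next prove the lower bound in Theorem \ref{T:threshold}. The point is that $\lambda_j$ is usually so large that $v_j$ is negligible. This comes from a standard type of anti-concentration estimate, in the spirit of Littlewood and Offord.

\begin{lemma}\label{L:anti}
For any non-zero row $a$ and any $h>0$, $\Prob(|a\lambda|\le h)\le h/(\pi|a|)$.
\end{lemma}

\begin{proof}
The function $x\mapsto\log\cosh\sqrt x$ is concave on $[0,\infty)$ and vanishes at $0$, so it is subadditive. Hence the characteristic function of $a\lambda$ satisfies $0<\prod_i1/\cosh(\pi a_is)\le1/\cosh(\pi|a|s)$. By Fourier inversion, the density of $a\lambda$ is at most $1/(2\pi|a|)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{T:threshold}]
Let $X$ be generic. For a basis $I$ and $j\notin I$, put $e(I,j)=1-\E(1+|v_j|^2)^{-1/2}$. By (\ref{E:subadd}), $\Phi_I\ge\prod_{j\notin I}(1+|v_j|^2)^{-1/2}$, so $1-\E\Phi_I\le\sum_{j\notin I}e(I,j)$. Lemma \ref{L:formula} now gives
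\begin{equation}\label{E:deficit}
\binom nq-\frac{\vol(\SX)}{\pi^q}\le\sum_{|H|=q+1}\ \sum_{j\in H}e(H\setminus\{j\},j).
\end{equation}

Fix $H$. Its rows satisfy a relation $\sum_{i\in H}c_ix_i=0$ in which every $c_i$ is non-zero. Relabel them as $0,\dots,q$ so that $|c_0|\ge\dots\ge|c_q|$. For $j\ge1$ and $I=H\setminus\{j\}$ we have $a_{ji}=-c_i/c_j$, so $\sigma:=|a_j|\ge\sqrt j$. By (\ref{E:w}),
$$|v_j|^2\le4\sigma^2\exp\Big(\max_{i\in I}|\lambda_i|-|\lambda_j|\Big).$$
Thus $|v_j|^2\le4/q$ unless
$$\max_{i\in I}|\lambda_i|>4\log q\qquad\text{or}\qquad|\lambda_j|<5\log q+2\log\sigma.$$
The first event has probability at most $2/q$ by (\ref{E:tail}), and Lemma \ref{L:anti} bounds the probability of the second. Since $1-(1+x)^{-1/2}\le x/2$, we obtain
$$e(I,j)\le\frac4q+\frac{5\log q+2\log\sigma}{\pi\sigma}\le\frac4q+\frac{2\log q}{\sqrt j}.$$
The last step uses $j\le q$ and the fact that the middle expression decreases in $\sigma\ge1$.

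Bounding the term $j=0$ by $1$, the inner sum in (\ref{E:deficit}) is at most $5+4\sqrt q\log q$. This is at most $7\sqrt q\log q$ for $q\ge3$. There are $\binom nq(n-q)/(q+1)$ sets $H$, so the right-hand side of (\ref{E:deficit}) is at most $7t\binom nq$.
\end{proof}

\section{Volumes of Gaussian designs}\label{S:gauss}

The upper bound in Theorem \ref{T:threshold} comes from a random design. In this section, $q\ge3$, $n=q+m$, and $X$ has independent standard normal entries, so it is almost surely generic. Fix $I=\{1,\dots,q\}$ and take $\lambda$ to be independent of $X$. By symmetry and Lemma \ref{L:formula},
$$R(m):=\frac{\E\vol(\SX)}{\binom nq\pi^q}=\E\Phi_I.$$

\begin{lemma}\label{L:gauss}
There is an absolute constant $C_0$ such that $R(m)\le C_0\sqrt q/(m\log q)$ for all $m\ge1$.
\end{lemma}

The proof needs some moment estimates. Let $T\subseteq I$ index the three largest of the numbers $|\lambda_i|$, and put
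$$L=\min_{i\in T}|\lambda_i|,\qquad h=\Big(\sum_{i\in I\setminus T}\lambda_i^2\Big)^{1/2}.$$

\begin{lemma}\label{L:moments}
If $q\ge16$ then $\E\big[|\lambda|^2/(hL)\big]\le C\sqrt q/\log q$.
\end{lemma}

\begin{proof}
By H\"older's inequality, it is enough to show that
$$\E|\lambda|^6\le Cq^3,\qquad\E h^{-3}\le Cq^{-3/2},\qquad\E L^{-3}\le C(\log q)^{-3}.$$
The first bound follows from Minkowski's inequality.

For the second, take four disjoint blocks in $I$, each made of $k=\lfloor q/16\rfloor$ groups of four indices. Some block misses $T$. So $h^{-3}$ is at most the sum over the blocks of $(Y_1+\dots+Y_k)^{-3/2}$, where $Y_l$ is the sum of $\lambda_i^2$ over the $l$th group of the block. By convexity, each term has mean at most $k^{-3/2}\E Y_1^{-3/2}$. The last expectation is finite, because $p$ is bounded and $|x|^{-3}$ is locally integrable on $\R^4$.

For the third, take three disjoint blocks of $k=\lfloor q/3\rfloor$ indices. Then $L$ is at least the smallest of the three block maxima of $|\lambda_i|$. So $\E L^{-3}\le3\E M^{-3}$, where $M$ is one such maximum. For $0<s\le\log q$, the bound on $p$ and (\ref{E:tail}) give $\Prob(|\lambda_1|\le s)\le\min\{s,1-q^{-1/2}\}$. Hence $\Prob(M\le s)\le s^4e^{-(k-4)/\sqrt q}$ for these $s$, and
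$$\E M^{-3}=\int_0^\infty3s^{-4}\,\Prob(M\le s)\,ds\le3e^{-(k-4)/\sqrt q}\log q+(\log q)^{-3}.$$
This is at most $C(\log q)^{-3}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:gauss}]
Suppose first that $q\ge16$. For $j\notin I$, let $b_j=(a_{ji})_{i\in T}\in\R^3$. Let $S=\{j\notin I:|\lambda_j|\le L\}$ and $\nu=|S|$. If $A$ is positive semidefinite then $\det(\Id+A)$ is the sum of the principal minors of $A$, so it is at least the minor indexed by $T$. Since $w(\lambda_j)\ge w(L)\ge w(\lambda_i)$ for $j\in S$ and $i\in T$, it follows that
\begin{equation}\label{E:three}
\Phi_I\le\min\Big\{1,\ \det\Big(\sum_{j\in S}b_j^Tb_j\Big)^{-1/2}\Big\}.
\end{equation}

Given $X_I$ and $\lambda$, the vectors $(\lambda_j,b_j)$ for $j\notin I$ are independent, centred and normal. Their covariance is $\Omega=H^T(X_IX_I^T)^{-1}H$, where the $q\times4$ matrix $H$ has first column $\lambda$, followed by the three unit vectors indexed by $T$. Let $\Sigma$ be the conditional covariance of $b_j$ given $\lambda_j$, so that $\det\Sigma=\det\Omega/\Omega_{11}$.

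To find the distribution of these quantities, fix $\lambda$ and write $H=QU$, where $Q$ has orthonormal columns and $U$ is upper triangular with positive diagonal. Then $U_{11}=|\lambda|$ and $\det U=h$. Define $G$ by $G^{-1}=Q^T(X_IX_I^T)^{-1}Q$. By rotation invariance, we may compute the law of $G$ with $Q$ equal to the first four unit vectors. Block inversion then shows that $G$ is the Gram matrix of the first four rows of $X_I$, projected orthogonally to the other $q-4$ rows. So $G$ is distributed as the Gram matrix of four independent standard normal vectors in $\R^4$.

Let $\chi_k$ be the distance from the $k$th of these vectors to the span of the later ones; this is a function of $G$. Then $\chi_1,\dots,\chi_4$ are independent of each other and of $\lambda$, and $\chi_k$ has the chi distribution with $k$ degrees of freedom. As $\det G=\prod_k\chi_k^2$, $(G^{-1})_{11}=\chi_1^{-2}$ and $\Omega=U^TG^{-1}U$, we have
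\begin{equation}\label{E:chi}
\Omega_{11}^{1/2}=\frac{|\lambda|}{\chi_1},\qquad(\det\Sigma)^{-1/2}=\frac{|\lambda|}h\,\chi_2\chi_3\chi_4.
\end{equation}

Now condition on $X_I$, $\lambda$ and all the $\lambda_j$, and suppose $\nu\ge5$. The $\nu\times3$ matrix with rows $b_j\Sigma^{-1/2}$, $j\in S$, has independent normal entries of variance $1$. The square root of its Gram determinant is the product of the distances from each column to the span of the earlier columns. Given the earlier columns, such a distance is a non-central chi variable with $k\ge\nu-2$ degrees of freedom. It stochastically dominates the central chi variable, whose inverse square has mean $1/(k-2)$. So its reciprocal has conditional mean at most $(\nu-4)^{-1/2}$. By (\ref{E:three}), and using $\Phi_I\le1$ when $\nu\le4$, the conditional mean of $\Phi_I$ is always at most
\begin{equation}\label{E:cond}
C\big(1+(\det\Sigma)^{-1/2}\big)(1+\nu)^{-3/2}.
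\end{equation}

Given only $X_I$ and $\lambda$, the variable $\nu$ is binomial with $m$ trials. By (\ref{E:chi}), its success probability is $\rho\ge c\min\{1,L\chi_1/|\lambda|\}$. The elementary bound $\E[1/((\nu+1)(\nu+2))]\le(m\rho)^{-2}$ and Jensen's inequality show that $(1+\nu)^{-3/2}$ has conditional mean at most
$$C(1+m\rho)^{-3/2}\le Cm^{-3/2}+C\big(1+mL\chi_1/|\lambda|\big)^{-3/2}.$$
The density of $\chi_1$ is at most $1$, and $L\le|\lambda|$. So the mean of the right-hand side over $\chi_1$ is at most $C|\lambda|/(mL)$. By (\ref{E:chi}), the other factor in (\ref{E:cond}) does not involve $\chi_1$, and its mean given $\lambda$ is at most $C|\lambda|/h$. Therefore $R(m)\le(C/m)\,\E[|\lambda|^2/(hL)]$, and Lemma \ref{L:moments} finishes this case.

Suppose next that $3\le q\le15$, so that constants may depend on $q$. Here we use a radial estimate like those in \cite{DJS}. By rotation invariance, take $\beta=(r,0,\dots,0)^T$ with $r>0$. Given the first column $z$ of $X_I$, the second moment of $\det X_I$ is $(q-1)!\,|z|^2$. So for $s=1,2$,
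$$\E\,d_I(\beta)^s\le C\int_{\R^q}|z|^s\prod_{i=1}^qw(rz_i)^{s/2}\,dz\le Cr^{-q-s}.$$
By (\ref{E:CB}), $\E\sqrt D$ is at most both $(\sum_I\E d_I^2)^{1/2}$ and $\sum_I\E d_I$. In polar co-ordinates, this gives
$$\E\vol(\SX)\le C\int_0^nn^{q/2}r^{q/2-2}\,dr+C\int_n^\infty n^qr^{-2}\,dr\le Cn^{q-1},$$
where the first integral converges because $q\ge3$. Hence $R(m)\le C/n\le C/m$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{T:threshold}]
It suffices to show that $R(m)\le1/(1+ct)$. This is trivial for $m=0$. If $t\ge2C_0$, it follows from Lemma \ref{L:gauss}, since then $C_0/t\le1/(1+t/(2C_0))$.

If $0<t<2C_0$, let $k=\lceil2C_0/t\rceil\le4C_0/t$, so that $R(km)\le1/2$ by Lemma \ref{L:gauss}. In a Gaussian design with $km$ rows outside $I$, divide these rows into $k$ groups of size $m$. By (\ref{E:subadd}), $\Phi_I$ is at least the product of the $k$ values obtained by using one group at a time. Given $X_I$ and $\lambda$, these values are independent and identically distributed. Jensen's inequality therefore gives $R(km)\ge R(m)^k$, and
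$$R(m)\le2^{-1/k}\le\Big(1+\frac{t\log2}{4C_0}\Big)^{-1},$$
as required.
\end{proof}

\section{Generic designs with almost minimal volume}\label{S:construct}

To prove Theorem \ref{T:sharp}, we must remove the factor $\sqrt q/\log q$ from (\ref{E:alln}). We do this by replacing each row of a generic design by a short arithmetic progression of rows, using the same common difference for all of them. The main part of the volume then comes from copies of one explicit model, which we study first.

\subsection{A stratified model with a common slope}

Fix an integer $K\ge2$ and let $r=q-1$. Consider the logistic regression model with parameters $\theta_1,\dots,\theta_r,\delta$ and with $rK$ observations, whose log-odds are
$$\theta_k+l\delta\qquad(1\le k\le r,\ 1\le l\le K).$$
Let $P(q,K)$ be its volume, which is finite by (\ref{E:CB}).

\begin{lemma}\label{L:strata}
For each fixed $K\ge2$,
$$\limsup_{q\to\infty}\frac{q\,P(q,K)}{\pi^qK^{q-1}}\le\frac K{K-1}\,\kappa.$$
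\end{lemma}

\begin{proof}
For real $\theta$ and $\delta$, write $w_l=w(\theta+l\delta)$ and
$$s(\theta)=\sum_lw_l,\qquad\sigma(\theta)=\sum_ll^2w_l-\frac1{s(\theta)}\Big(\sum_llw_l\Big)^2=\sum_{l<l'}\frac{(l'-l)^2w_lw_{l'}}{s(\theta)}.$$
The block of the Fisher information matrix belonging to $\theta_1,\dots,\theta_r$ is diagonal, with entries $s(\theta_k)$. Taking its Schur complement gives $D=\prod_ks(\theta_k)\cdot\sum_k\sigma(\theta_k)$. Define the even functions
$$\ell(\delta)=\int_\R\sqrt s\,d\theta,\qquad M(\delta)=\int_\R\sigma\sqrt s\,d\theta.$$
The Cauchy--Schwarz inequality for the measure $\prod_k\sqrt{s(\theta_k)}\,d\theta_k$ gives
\begin{equation}\label{E:P}
P(q,K)\le2\sqrt r\int_0^\infty\sqrt{M(\delta)}\ \ell(\delta)^{r-1/2}\,d\delta.
\end{equation}
We will estimate $M$ and $\ell$ in terms of $\eta=e^{-\delta/4}$ and the constants
$$A=\int_\R\Big(2\cosh\frac z2-\sqrt{2\cosh z}\Big)dz,\qquad B=\int_\R\frac{dz}{\sqrt{2\cosh z}}.$$

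Let $j=l'-l>0$ and $z=\theta+(l+l')\delta/2$. By (\ref{E:w}), $w_l\le\eta^{2j}e^z$ and $w_{l'}\le\eta^{2j}e^{-z}$. Since $xy/\sqrt{x+y}$ increases in each positive variable,
$$\frac{w_lw_{l'}}{\sqrt s}\le\frac{w_lw_{l'}}{\sqrt{w_l+w_{l'}}}\le\frac{\eta^{3j}}{\sqrt{2\cosh z}}.$$
Consequently,
\begin{equation}\label{E:M}
M(\delta)\le B\sum_{j=1}^{K-1}(K-j)j^2\eta^{3j}.
\end{equation}

Next, $K\pi-\ell(\delta)=\int(\sum_l\sqrt{w_l}-\sqrt s)\,d\theta$. For each $l<K$, the integrand is at least $\sqrt{w_l}+\sqrt{w_{l+1}}-\sqrt{w_l+w_{l+1}}>0$. We use this bound on the interval where $z=\theta+(l+\frac12)\delta$ satisfies $|z|<\delta/2$. These $K-1$ intervals are disjoint. For fixed $z$, we have $\eta^{-2}w_l\to e^z$ and $\eta^{-2}w_{l+1}\to e^{-z}$ as $\delta\to\infty$. So Fatou's lemma gives
\begin{equation}\label{E:ell}
\liminf_{\delta\to\infty}\frac{K\pi-\ell(\delta)}\eta\ge(K-1)A.
\end{equation}

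Fix $\gamma\in(0,1)$ and put $a=(1-\gamma)(K-1)A/(K\pi)$. By (\ref{E:M}) and (\ref{E:ell}), there is a $\delta_0$, independent of $q$, such that
$$M(\delta)\le(1+\gamma)(K-1)B\eta^3,\qquad\ell(\delta)\le K\pi e^{-a\eta}\qquad(\delta\ge\delta_0).$$
On $[0,\delta_0]$, $M$ is bounded, while $\ell$ is continuous and strictly less than $K\pi$. The contribution of this interval to (\ref{E:P}) is therefore exponentially smaller than $(K\pi)^r$. As $|d\delta|=4\,d\eta/\eta$, the rest is at most
$$8\sqrt{r(1+\gamma)(K-1)B}\ (K\pi)^{r-1/2}\int_0^\infty\eta^{1/2}e^{-a(r-1/2)\eta}\,d\eta.$$
The integral equals $\frac12\sqrt\pi\,(a(r-\frac12))^{-3/2}$. Letting $q\to\infty$ and then $\gamma\to0$, we find
\begin{equation}\label{E:limsup}
\limsup_{q\to\infty}\frac{q\,P(q,K)}{\pi^qK^{q-1}}\le\frac K{K-1}\cdot\frac{4\sqrt{\pi B}}{A^{3/2}}.
\end{equation}

It remains to evaluate $A$ and $B$. The beta integral
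$$\int_\R(2\cosh z)^{-x}\,dz=\frac{\Gamma(x/2)^2}{2\Gamma(x)}\qquad(x>0)$$
gives $B=\Gamma(1/4)^2/(2\sqrt\pi)$. The functions $f=\sqrt{2\cosh z}$ and $g=2\cosh(z/2)$ satisfy $(g-f)''=(g-f)/4-f^{-3}$, and $(g-f)'$ vanishes at $\pm\infty$. Hence $A=4\int f^{-3}\,dz=4\Gamma(3/4)^2/\sqrt\pi$. Since $\Gamma(1/4)\Gamma(3/4)=\pi\sqrt2$, we get $AB=4\pi$. The last factor in (\ref{E:limsup}) is thus $B^2/(2\pi)=\kappa$.
\end{proof}

\subsection{Clustered designs and their generic perturbations}

The clustered designs need not be generic, and the volume jumps at non-generic designs \cite[\S8]{Dowty}. To control the jump, define
$$V_\cI(X)=\int_{\R^q}\Big(\sum_{I\in\cI}d_I^2\Big)^{1/2}d\beta$$
for any family $\cI$ of $q$-element sets of row indices.

\begin{lemma}\label{L:cont}
If every member of $\cI$ is a basis of $X$ then $V_\cI$ is continuous at $X$.
\end{lemma}

\begin{proof}
Write $d_I^Z$ for the function $d_I$ of a matrix $Z$, and let $Z\to X$. For $I\in\cI$, $d_I^Z\to d_I^X$ pointwise, and both functions eventually have integral $\pi^q$. By Scheff\'e's lemma, the convergence holds in $L^1$. Finally, $|V_\cI(Z)-V_\cI(X)|\le\sum_{I\in\cI}\|d_I^Z-d_I^X\|_{L^1}$.
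\end{proof}

\begin{lemma}\label{L:cluster}
For $N\ge q\ge3$ and $K\ge2$,
$$\vmin(KN,q)\le K^{q/2}\,\vmin(N,q)+\binom N{q-1}P(q,K)+\frac{K^2q^4(KN)^{q-2}}{q!}\,\pi^q.$$
\end{lemma}

\begin{proof}
Let $Y$ be a generic $N\times q$ matrix with rows $y_k$. Choose a row vector $u$ outside the span of every $q-1$ of these rows. Let $X_\epsilon$ have the $KN$ rows
$$y_k+\epsilon lu\qquad(1\le k\le N,\ 1\le l\le K),$$
and call the $K$ rows with a given $k$ a cluster. We sort the $q$-element sets of row indices by the clusters they meet.

Let $\cI$ be the family of sets which meet $q$ clusters. These are bases of $X_0$, and hence of $X_\epsilon$ for small $\epsilon$. Each basis of $Y$ gives rise to $K^q$ of them. So by Lemma \ref{L:cont},
\begin{equation}\label{E:transversal}
\lim_{\epsilon\to0}V_\cI(X_\epsilon)=V_\cI(X_0)=K^{q/2}\vol(\mathcal S_Y).
\end{equation}

For a set $J$ of $q-1$ clusters, let $\cI_J$ be the family of sets which meet exactly these clusters. If $\epsilon>0$ then the rows in any such set span $u$ and all $y_k$ with $k\in J$, so they form a basis. Sets which meet fewer clusters have rank at most $q-1$. Thus $V_{\cI_J}(X_\epsilon)$ is the volume of the model formed by the clusters in $J$. The invertible linear change of parameters $\theta_k=y_k\beta$, $\delta=\epsilon u\beta$ leaves (\ref{E:vol}) unchanged, so $V_{\cI_J}(X_\epsilon)=P(q,K)$.

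Let $N'$ be the number of remaining sets, which meet at most $q-2$ clusters. In any ordering of such a set, at least two entries belong to clusters that have already appeared. There are at most $q^2$ choices for two such positions. Given the earlier entries, each of these positions can be filled in at most $qK$ ways, and every other position in at most $KN$ ways. Hence $q!\,N'\le K^2q^4(KN)^{q-2}$.

For any generic $KN\times q$ matrix $Z$, (\ref{E:CB}) and the subadditivity of the square root give
$$\vmin(KN,q)\le\vol(\mathcal S_Z)\le V_\cI(Z)+\sum_JV_{\cI_J}(Z)+N'\pi^q.$$
Generic matrices are dense, so we may fix a small $\epsilon>0$ and let $Z\to X_\epsilon$, using Lemma \ref{L:cont}. We then let $\epsilon\to0$, using (\ref{E:transversal}), and take the infimum over $Y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:sharp}]
The lower bound is Theorem \ref{T:flags}. For the upper bounds, fix $K\ge2$, let $n\ge q^4$ and put $N=\lceil n/K\rceil$. Then $N\ge q$ if $K=2$ or if $q$ is large. Deleting rows from a generic matrix, down to $n$ rows, keeps it generic and does not increase $D$. So $\vmin(n,q)\le\vmin(KN,q)$.

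By (\ref{E:alln}), $\vmin(N,q)\le C\sqrt q\,\pi^qN^{q-1}/q!$. Also $\Lambda(n,q)\ge\pi^q(n-q)^{q-1}/q!$ and $n\le KN\le n+K$. Lemma \ref{L:cluster} therefore gives
$$\frac{\vmin(n,q)}{\Lambda(n,q)}\le\Big(\frac{n+K}{n-q}\Big)^{q-1}\left(C\sqrt q\,K^{1-q/2}+\frac{q\,P(q,K)}{\pi^qK^{q-1}}+\frac{K^2q^4}n\right).$$
For $K=2$, the right-hand side is bounded over all $q\ge3$ and $n\ge q^4$, by Lemma \ref{L:strata} and the finiteness of each $P(q,2)$. This proves the first claim. If $K$ is fixed while $q\to\infty$ and $n/q^4\to\infty$, the upper limit of the right-hand side is at most $\kappa K/(K-1)$. Since $K$ is arbitrary, the second claim follows.
\end{proof}

\section{Consequences for the volume as a measure of complexity}\label{S:compl}

We now compare our bounds with the approximation $\vol(\SX)\approx\pi^q\binom nq^{1/2}$, which is used for generic designs in \cite[\S6.2]{Dowty}. It coincides with the generic lower bound in (\ref{E:dowty}). If $q\ge3$ and $m=n-q$ then
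$$\binom nq\ge\binom{m+3}3\ge(m+1)^2,$$
and the last inequality is strict for $m\ge2$. So $\Lambda(n,q)\ge\pi^q\binom nq^{1/2}$, and no generic design attains the approximation once $m\ge2$. For fixed $q\ge3$, it is too small by a factor of order at least $n^{q/2-1}$.

The reason is that the law of large numbers is applied there on a compact set of parameters, and no fixed compact set carries most of the volume as $n$ grows. Indeed, let the rows be independent draws from a density with finite second moments. Since $D\le\det(X^TX/4)$, a fixed compact set almost surely contributes $O(n^{q/2})$ to (\ref{E:vol}). By Theorem \ref{T:flags}, this is a vanishing fraction of the total when $q\ge3$.

The complexity penalty based on the volume can instead be located directly. By Theorem \ref{T:flags} and (\ref{E:dowty}), every generic $X$ satisfies
$$\log\vol(\SX)-\frac q2\log2\pi=\frac q2\log\frac\pi2+\log\binom nq-\varepsilon_X,\qquad0\le\varepsilon_X\le\log(n-q+1).$$
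So $\log\binom nq$ enters with coefficient $1$, whereas Dowty's approximate volume criterion has coefficient $\frac12$. This is a statement about the value of the volume, and does not address the consistency of that criterion.

\section{Conclusions}\label{S:conc}

Counting flags gives a lower bound on the volume of every logistic regression model. For generic designs, it shows that the ratio of the greatest to the least possible volume is at most $n-q+1$. For $q\ge3$, this ratio has order exactly $n-q+1$ when $n\ge q^4$, and it tends to $1$ exactly when $n-q=o(\sqrt q/\log q)$.

Two questions remain open for $q\ge3$. Between these two ranges of $n$, (\ref{E:alln}) determines the least generic volume only up to a factor of order $\sqrt q/\log q$. Also, when $q$ and $n/q^4$ are large, we do not know whether $\vmin(n,q)/\Lambda(n,q)$ converges, or where in $[1,\kappa]$ its limit would lie.

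\begin{thebibliography}{99}

\bibitem{BMR} N. Bulso, M. Marsili and Y. Roudi. On the complexity of logistic regression models. arXiv:1903.00386, 2019.

\bibitem{CPZ} H. Chardon, R. Pathak and N. Zhivotovskiy. Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507, 2026.

\bibitem{CIK} M.-H. Chen, J. G. Ibrahim and S. Kim. Properties and implementation of Jeffreys's prior in binomial regression models. \emph{Journal of the American Statistical Association}, 103:1659--1664, 2008.

\bibitem{Cover} T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \emph{IEEE Transactions on Electronic Computers}, EC-14:326--334, 1965.

\bibitem{Dowty} J. G. Dowty. Volumes of logistic regression models with applications to model selection. arXiv:1408.0881, 2014.

\bibitem{DJS} M. Drmota, P. Jacquet and W. Szpankowski. Sharp minimax regret for general classes with unbounded weights. arXiv:2612.12938, 2026.

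\bibitem{DJWS} M. Drmota, P. Jacquet, C. Wu and W. Szpankowski. Phase transition of regret for logistic regression with large weights. In \emph{Algorithmic Learning Theory}, PMLR 313:1--28, 2026.

\bibitem{EG} L. C. Evans and R. F. Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.

\bibitem{FVW} D. Faifman, C. Vernicos and C. Walsh. Volume growth of Funk geometry and the flags of polytopes. arXiv:2306.09268, 2023.

\bibitem{Rissanen} J. Rissanen. Fisher information and stochastic complexity. \emph{IEEE Transactions on Information Theory}, 42:40--47, 1996.

\bibitem{VW} C. Vernicos and C. Walsh. Flag-approximability of convex bodies and volume growth of Hilbert geometries. arXiv:1809.09471, 2018.

\end{thebibliography}

\end{document}
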